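# Design Entropy: Simple and Cumulative Regret for Every Policy Class under Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that must return a treatment policy from a given class should cost only as much as the structure of that class requires. For stochastic contextual bandits, the general upper and lower bounds that use this structure can differ by a polynomial in the number of arms or the dimension of the class. We close this gap for policy learning under arbitrary known constraints. For every policy class and context distribution, one entropy formula determines the minimax simple regret over feasible subclasses. It also determines the trade-off with cumulative regret when departures from the class are charged. The bounds match up to powers of $\log(KT)$, for $K$ arms and $T$ rounds, however large the class is. They localize to the near-optimal policies of an instance, and their distribution-free form extends the VC dimension. We contrast this with a negative result: enlarging a class can divide its sample complexity by nearly $K$. Hence no complexity measure that is monotone in the class is tight for every individual class. Ours is, up to logarithms, the smallest monotone upper bound.

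## 1 Introduction

Treatment policies in medicine, public programs and online services are chosen from restricted classes. A base class, such as decision trees, is usually narrowed by budget, fairness or legal constraints (Kitagawa and Tetenov, 2018). The experimenter wants the final policy to be nearly the best feasible one, which is measured by *simple regret*. The losses during the experiment, measured by *cumulative regret*, matter too.

Krishnamurthy, Zhan, Athey and Brunskill (2023) showed that these goals conflict, and gave an algorithm that trades one for the other. Their bounds use the reward gaps and the size of the class, and their lower bound concerns one constructed class. They left open how the structure of a policy class can be used, and when it removes the conflict. We answer this for policy learning under constraints.

**Types of guarantees.** The rate $\sqrt{K\log|\Pi|/T}$ (Dudík et al., 2011; Agarwal et al., 2014) is nearly tight for the worst class of a given size. Bounds for a given class have not matched.

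- Li et al. (2022) give an instance-dependent sample complexity that scales with $\log(|\Pi|/\delta)$. Their lower bound scales with $\log(1/\delta)$.
- The decision-estimation coefficient (Foster et al., 2021; Chen et al., 2024) leaves a similar gap.
- Katz-Samuels et al. (2020) and Wagenmaker et al. (2021) replace union bounds by Gaussian widths in linear and combinatorial bandits. They do not show that adaptive learners must pay these widths.

Since $\log|\Pi|$ plays the role of dimension, the missing factor can be the whole statistical complexity of the class.

**Overview of our guarantees.** We define a *design radius* from the metric entropy of the class on the context–arm pairs that an experiment samples rarely. An elimination algorithm attains its localized version on every instance (Theorem 1). Our main result is the converse: every class has a subclass on which no adaptive learner does better (Theorem 2). Together they give the minimax trade-off (Corollary 1). Theorem 3 gives the combinatorial form.

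The passage to a subclass is necessary. Theorem 4 exhibits a class that needs nearly $K$ times fewer samples than one of its subclasses. Discrepancy theory has the same difficulty, and it is the hereditary discrepancy that admits a formula (Matoušek, Nikolov and Talwar, 2020).

**Overview of the lower bound.** The usual argument raises the rewards of one hidden policy. An adaptive learner may cheaply detect where the rewards were raised and then concentrate there. We therefore raise the rewards of many policies at once, spread over a region that no design samples well, and make only one of them feasible. Telling it from the decoys requires decoding it. To keep the decoys from changing the values of other feasible policies, we subtract from each a resampled copy that agrees with it on random contexts.

**Other related work.** Qin and Russo (2024) find an asymptotic frontier between experiment length and regret without contexts. Erez et al. (2026) obtain sharp sample complexities for sparse rewards in terms of class size.

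Our algorithm combines policy elimination (Dudík et al., 2011) with chaining. The lower bound borrows the optimality condition of Kiefer and Wolfowitz (1960), conditioning on a random sample (Haussler, 1995), and soft covering by random codebooks (Wyner, 1975; Cuff, 2016). Theorem 4 uses multilevel Monte Carlo (Giles, 2008; Giles and Goda, 2019). Its plan of estimating the value of a subclass before learning within it appears for linear bandits in Maiti, Xu and Jamieson (2026).

### 1.1 Stochastic Contextual Bandits

Contexts are i.i.d. from a known distribution $\nu$ on a finite set $\mathcal X$, and there are $K\ge2$ arms. Let $Z=\mathcal X\times[K]$ carry the measure $m(x,a)=\nu(x)$, so that $m(Z)=K$. All integrals are against $m$, and $\langle u,v\rangle=\int uv$. Contexts of zero mass are ignored.

Rewards lie in $[0,1]$ and have an arbitrary unknown mean function $f$ on $Z$. We identify a policy with the indicator of the pairs it selects, so its value is $\langle f,\pi\rangle$. The learner is given a feasible class $\Gamma\subseteq\Pi$, and
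$$\mathrm{Reg}(\pi)=\max_{\pi'\in\Gamma}\langle f,\pi'-\pi\rangle .$$

In round $t$ the learner announces $\pi_t\in\Gamma$, sees $x_t$, plays any arm $a_t$ and observes its reward $y_t$. The round is an *override* if $a_t\ne\pi_t(x_t)$. After $T$ rounds the learner outputs $\hat\pi\in\Gamma$.

**Objectives.** Simple regret is $\mathrm{Reg}(\hat\pi)$. Cumulative regret is
$$\mathrm{CReg}_T=\sum_{t\le T}\big(\mathrm{Reg}(\pi_t)+\mathbf 1\{a_t\neq\pi_t(x_t)\}\big).$$
In expectation, this bounds the regret against $\Gamma$ of the arms actually played.

A learner has *budget* $B\in[0,T]$ if it makes at most $B$ overrides in expectation on every instance. With $B=0$ the constraints hold throughout the experiment. With $B=T$ exploration is unrestricted, which is the standard simple regret problem.

We write $L=\lceil\log_2(4KT)\rceil$ and use $c,C$ for absolute positive constants.

### 1.2 Design Entropy

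For $S\subseteq Z$, let $d_S(\pi,\pi')=\int_S|\pi-\pi'|$. A $\rho$-packing is a set with all pairwise distances greater than $\rho$. Let $H(\Gamma,S,\rho)$ be the logarithm of the largest size of a $\rho$-packing of $\Gamma$ under $d_S$.

A *design* is a function $n=Tw+u$ on $Z$, where
$$w\in\operatorname{conv}\Gamma,\qquad u\ge0,\qquad \sum_a u(x,a)\le T\ \text{ for all }x,\qquad \int u\le B .$$
Designs form a compact convex set $\mathcal N(\Gamma;T,B)$.

**Definition 1 (Design radius).**
$$\mathfrak c(\Gamma;T,B)=\inf_{n\in\mathcal N(\Gamma;T,B)}\ \sup_{q,\rho>0}\ \min\left\{\rho,\ \sqrt{\frac{\rho\,H(\Gamma,\{n\le q\},\rho)}{q}}\right\},\tag{1}$$
and $\bar{\mathfrak c}(\Pi;T,B)=\max_{\emptyset\ne\Gamma\subseteq\Pi}\mathfrak c(\Gamma;T,B)$.

Rescaling designs gives, for $a\ge1$,
$$\mathfrak c(\Gamma;T/a,B/a)\le\sqrt a\,\mathfrak c(\Gamma;T,B).\tag{2}$$

Let $\mathcal X_S$ be the set of contexts that occur in $S$. Since $x_t$ is independent of $\pi_t$, a learner with budget $B$ plays pairs in $S$ at most
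$$\mathrm{cap}(S):=\max_{n\in\mathcal N}\int_S n=T\max_{\pi\in\Gamma}\int_S\pi+\min\{B,\,T\nu(\mathcal X_S)\}\tag{3}$$
times in expectation.

**The classical rate.** Let $w$ maximize $\int\log w$, with the integral taken over the pairs used by $\Gamma$. First-order optimality gives $\int\pi/w\le K$ for all $\pi\in\Gamma$. So $\Gamma$ has diameter at most $2Kq/T$ on $\{Tw\le q\}$, and
$$\bar{\mathfrak c}(\Pi;T,B)\le\sqrt{2K\log|\Pi|/T}.\tag{4}$$

## 2 Algorithm

**Algorithm 1 (Design-entropy elimination).** Start with the active class $\Gamma'=\Gamma$. In phase $s=0,1,\dots$, run $L$ epochs of $\tau=2^s$ rounds each. An epoch has four steps.

1. **Design.** Set $\varepsilon=\mathfrak c(\Gamma';\tau,\tau B/T)+1/T$. Choose $n=\tau w+u\in\mathcal N(\Gamma';\tau,\tau B/T)$ for which the supremum in (1) is at most $\varepsilon$.
2. **Sampling.** In each round announce $\pi_t\sim w$. At context $x$, play arm $a$ with probability $u(x,a)/(2\tau)$, and play $\pi_t(x)$ with the remaining probability. The resulting propensities satisfy $p\ge n/(2\tau)$.
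3. **Estimation.** For $i\ge1$, let $S_i=\{2^{i-1}<n\le2^i\}$. Take a maximal $2\varepsilon$-packing of $\Gamma'$ under $d_{S_i}$, and let $\pi^{(i)}$ be its member nearest to $\pi$. Summing over the rounds of the epoch, put
$$\hat I(v)=\sum_t\frac{y_t\,v(x_t,a_t)}{\tau\,p(a_t|x_t)},\qquad \hat R(\pi)=\sum_{i\ge1}\hat I\big(\pi^{(i)}\mathbf 1_{S_i}\big).$$
4. **Elimination.** Keep the policies with $\hat R(\pi)\ge\max_{\Gamma'}\hat R-C_2L^{5/2}\varepsilon$, where $C_2$ is the constant in Lemma 1.

Stop after $T$ rounds and output any policy that was active in round $T$.

## 3 Main Results

Write $\Gamma_f(\eta)$ for the policies in $\Gamma$ whose value under $f$ is within $\eta$ of the best value in $\Gamma$.

**Theorem 1.** *For any $\Gamma$ and $f$, define*
$$r(t)=\sup\Big\{\eta\in(0,1]:\ \eta\le CL^3\big(\bar{\mathfrak c}(\Gamma_f(\eta);t,tB/T)+1/T\big)\Big\}.$$
*Algorithm 1 has budget $B$. With probability at least $1-1/T$,*
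$$\mathrm{Reg}(\hat\pi)\le r(T),\qquad \sum_{t\le T}\mathrm{Reg}(\pi_t)\le L+\sum_{t\le T}r(t).$$

The algorithm thus gets past accuracy $\eta$ when the design radius of the $\eta$-optimal policies is somewhat below $\eta$. When the radius is somewhat above $\eta$, no learner can guarantee this.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let $f_0:Z\to[1/4,3/4]$ and $\eta\ge1/T$ satisfy*
$$\bar{\mathfrak c}(\Pi_{f_0}(\eta);T,B)>C_1L^5\eta .$$
*Then there is a class $\Gamma\subseteq\Pi_{f_0}(\eta)$ such that every learner for $\Gamma$ with budget $B$ has*
$$\mathbb P\big(\mathrm{Reg}(\hat\pi)\ge\eta\big)\ge1/4$$
*on some Bernoulli instance $f$ satisfying $|\langle f-f_0,\pi-\pi'\rangle|\le20\eta$ for all $\pi,\pi'\in\Gamma$.*

**Corollary 1 (Minimax trade-off).** *Fix $\Pi$ and $\nu$, and abbreviate $\bar{\mathfrak c}(B)=\bar{\mathfrak c}(\Pi;T,B)$.*

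*(a) With the infimum over learners for $\Gamma$ with budget $B$,*
$$\frac{\bar{\mathfrak c}(B)}{CL^5}-\frac1T\ \le\ \max_{\Gamma\subseteq\Pi}\ \inf\ \sup_f\ \mathbb E\,\mathrm{Reg}(\hat\pi)\ \le\ CL^3\Big(\bar{\mathfrak c}(B)+\frac1T\Big).$$

*(b) Algorithm 1 attains this upper bound together with $\mathbb E\,\mathrm{CReg}_T\le B+CL^3(T\bar{\mathfrak c}(B)+1)$.*

*(c) Suppose every $\Gamma\subseteq\Pi$ has a learner with $\mathbb E\,\mathrm{Reg}(\hat\pi)\le\varepsilon$ and $\mathbb E\,\mathrm{CReg}_T\le R\le T$ on all instances. Then*
$$\bar{\mathfrak c}(R)\le CL^5\big(\min\{\varepsilon,R/T\}+1/T\big).$$

*Proof.* By (2), $r(t)\le CL^3(\sqrt{T/t}\,\bar{\mathfrak c}(B)+1/T)$, which gives the upper bounds. The lower bound in (a) is Theorem 2 with $f_0\equiv1/2$. In (c), the learner has budget $R$. Apply (a) to it, and to the variant that outputs $\pi_t$ for a uniformly random $t$. ∎

**When the trade-off can be avoided.** Up to logarithms and the $1/T$ terms, the attainable pairs are exactly those with
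$$\bar{\mathfrak c}(R)\le\min\{\varepsilon,R/T\}.$$
The optimal cumulative regret $R^*$ therefore solves $\bar{\mathfrak c}(R)\approx R/T$. Both objectives can be optimized at once exactly when $\bar{\mathfrak c}(R^*)\approx\bar{\mathfrak c}(T)$.

For an example, take $N$ equally likely contexts and all policies that depart from a control arm on at most $\alpha N$ of them, where $\alpha N$ is a positive integer. Up to a factor $C\sqrt{\log(NK)}$,
$$\bar{\mathfrak c}(B)\approx\alpha\min\Big\{1,\sqrt{KN/(\alpha T+B)}\Big\}.$$
The upper bound follows from (4), the design with $u\equiv B/K$, and the diameter bound $4\alpha$. The lower bound follows from (8) below, using blocks of $\alpha N$ contexts with one treatment each. For large $T$, overrides improve simple regret by up to a factor $1/\sqrt\alpha$, but only once there are more than $\alpha T$ of them.

**Unrestricted exploration.** If $B=T$, half of any design for $\Pi$ can serve as the override term $u$ for any subclass. Hence $\bar{\mathfrak c}(\Pi;T,T)\le\sqrt2\,\mathfrak c(\Pi;T,T)$, and the formula involves $\Pi$ alone.

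By Lemma 1, a single nonadaptive epoch estimates all value differences in $\Pi$ at this rate. Any such estimate yields a learner for every subclass. So $\mathfrak c(\Pi;T,T)$ is also, up to logarithms, the minimax rate for comparing all policies in $\Pi$ by adaptive experiments.

**A combinatorial form.** An *$(N,M,d,s)$-system* consists of $N$ contexts, a class $\Gamma\subseteq\Pi$, and $M$ disjoint sets $U_1,\dots,U_M$, each containing $d$ pairs over these contexts. We require that $\Gamma$, viewed as a class of indicators, shatters every $U_j$. We also require that each $\pi\in\Gamma$ selects at most $s$ pairs of $\bigcup_jU_j$. Define
$$D(T,B)=\max_{\text{systems}}\ \frac dN\min\left\{1,\sqrt{\frac{Md}{B+Ts/N}}\right\}.$$

**Theorem 3.** *Every class $\Pi$ with at least two policies satisfies*
$$D(T,B)/16\ \le\ \sup_\nu\bar{\mathfrak c}(\Pi;T,B)\ \le\ CL^5D(T,B)+1/T .$$

With unrestricted exploration, the role of the VC dimension at accuracy $\varepsilon$ is thus played by $\max\{Md^3/N^2: d\ge\varepsilon N\}$. For two arms this is the VC dimension up to a factor of two. In general it lies between the VC dimension of the indicators and $K$ times that dimension.

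The last theorem shows that the maximum over subclasses cannot be dropped.

**Theorem 4.** *Let $K=2k$ and $T\ge K^2$. Let $\nu$ be uniform on $k$ contexts, and let $\Pi=\bigcup_{j\le k}\{2j-1,2j\}^{\mathcal X}$. With unrestricted exploration:*

*(a) Some learner for $\Pi$ has expected simple regret at most $CL^{3/2}\sqrt{K/T}$ on all instances.*

*(b) Some subclass of $\Pi$ has minimax simple regret at least $cL^{-5}K/\sqrt T-1/T$.*

*(c) Every learner for $\Pi$ whose actions do not depend on the rewards has worst-case expected simple regret at least $cK/\sqrt T$.*

Cardinality, metric entropy, Gaussian width and shattering dimensions all grow with the class. Any valid bound that is monotone in this way overestimates the regret of this class by nearly $\sqrt K$. By Corollary 1(a), any such bound also dominates $\bar{\mathfrak c}$ on every class, up to logarithms and the $1/T$ term.

**Conclusion.** Under arbitrary constraints, the cost of policy learning is set by the entropy that the best design leaves on rarely sampled pairs. The same quantity governs simple regret, cumulative regret and their trade-off.

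**Limitations.** The lower bound concerns the hardest subclass and learners whose output is feasible. We do not characterize each individual class, or learners that may output policies outside it. Our cumulative regret charges one unit per override, which may exceed the reward actually lost. Algorithm 1 needs $\nu$, and we do not claim that it is computationally efficient.

## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits.
- Chen, Foster, Han, Qian, Rakhlin, Xu (2024). Assouad, Fano, and Le Cam with interaction.
- Cuff (2016). Soft covering with high probability.
- Dudík, Hsu, Kale, Karampatziakis, Langford, Reyzin, Zhang (2011). Efficient optimal learning for contextual bandits.
- Erez, Chen, Cohen, Koren, Mansour, Moran, Rakhlin (2026). The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645.
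- Foster, Kakade, Qian, Rakhlin (2021). The statistical complexity of interactive decision making.
- Giles (2008). Multilevel Monte Carlo path simulation.
- Giles, Goda (2019). Decision-making under uncertainty: Using MLMC for efficient estimation of EVPPI.
- Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension.
- Katz-Samuels, Jain, Karnin, Jamieson (2020). An empirical process approach to the union bound.
- Kiefer, Wolfowitz (1960). The equivalence of two extremum problems.
- Kitagawa, Tetenov (2018). Who should be treated? Empirical welfare maximization methods for treatment choice.
- Krishnamurthy, Zhan, Athey, Brunskill (2023). Proportional response: Contextual bandits for simple and cumulative regret minimization. arXiv:2307.02108.
- Li, Ratliff, Nassif, Jamieson, Jain (2022). Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357.
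- Maiti, Xu, Jamieson (2026). On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits.
- Matoušek, Nikolov, Talwar (2020). Factorization norms and hereditary discrepancy.
- Qin, Russo (2024). Optimizing adaptive experiments. arXiv:2402.10592.
- Wagenmaker, Katz-Samuels, Jamieson (2021). Experimental design for regret minimization in linear bandits.
- Wyner (1975). The common information of two dependent random variables.

## A Bounding Simple and Cumulative Regret

**Lemma 1.** *In each completed epoch, with conditional probability at least $1-T^{-2}$, all active $\pi,\pi'$ satisfy*
$$|\hat R(\pi)-\hat R(\pi')-\langle f,\pi-\pi'\rangle|\le C_2L^{5/2}\varepsilon .$$

*Proof.* The choice of $n$ gives $H(\Gamma',\{n\le q\},\rho)\le q\varepsilon^2/\rho$ whenever $\rho>\varepsilon$.

On $\{n\le1\}$ the diameter of $\Gamma'$ is at most $4\varepsilon$. This is trivial if $\varepsilon\ge1/2$, and otherwise the entropy at $\rho=2\varepsilon$ is below $\log2$. There are at most $L$ nonempty sets $S_i$. So ignoring $\{n\le 1\}$ and rounding to $\pi^{(i)}$ together contribute a bias of $O(L\varepsilon)$.

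Fix $i$ and put $q=2^i$. For $\rho=2\varepsilon,4\varepsilon,\dots$, take a maximal $\rho$-packing under $d_{S_i}$, starting with the one used by the algorithm. Each is a $\rho$-cover. Stop at the first singleton, which occurs within $L$ scales. At every earlier scale, $q\varepsilon^2/\rho\ge\log2$.

Write $\pi^{(i)}\mathbf 1_{S_i}$ as the restriction of that singleton plus one link per scale. A link is the difference, restricted to $S_i$, of the points nearest to $\pi$ in two consecutive packings. At scale $\rho$ there are at most $\exp(2q\varepsilon^2/\rho)$ links, and each link $v$ has $\int|v|\le3\rho$.

On $S_i$ we have $\tau p\ge q/4$. So the summands of $\hat I(v)$ are bounded by $4/q$, and their total variance is at most $12\rho/q$. Apply Bernstein's inequality with exponent $x=CLq\varepsilon^2/\rho$. This pays for a union bound over links, scales and $i$, and gives
$$|\hat I(v)-\langle f,v\rangle|\le C\big(\sqrt{\rho x/q}+x/q\big)\le C\big(\sqrt L\,\varepsilon+L\varepsilon^2/\rho\big).$$
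The sum over scales is $O(L^{3/2}\varepsilon)$. The singleton cancels between $\pi$ and $\pi'$, and summing over $i$ finishes the proof. ∎

*Proof of Theorem 1.* Each round is an override with probability at most $B/(2T)$, so the budget holds. With probability at least $1-1/T$, Lemma 1 holds in every completed epoch. An optimal policy then always survives, and the survivors of an epoch have regret at most $2C_2L^{5/2}\varepsilon$.

Fix $t>L$. The last phase completed before round $t$ has epoch length $\tau\in[t/(4L),t]$. Suppose an epoch of this phase starts with largest active regret $\eta>r(t)$. Then $\Gamma'\subseteq\Gamma_f(\eta)$. By (2), its survivors have regret at most
$$4C_2L^3\big(\bar{\mathfrak c}(\Gamma_f(\eta);t,tB/T)+1/T\big)\le\eta/2,$$
provided the constant in $r(t)$ is at least $8C_2$.

The phase has $L$ epochs, and $2^{-L}\le1/T\le r(t)$. Hence every policy active in round $t$ has regret at most $r(t)$. The first $L$ rounds contribute at most $L$. If $T\le L$, then $r(T)=1$. ∎

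## B Lower Bound

Throughout, $\Lambda=C_0L^3$. We take $C_0$ to be a large absolute constant, and then take $C_1$ large in terms of $C_0$.

### B.1 Tiling a Poorly Sampled Region

**Lemma 2.** *Suppose $\mathfrak c(\Gamma;T,B)>\varepsilon\ge1/T$. Then there are a set $S\subseteq Z$, a scale $\rho\in[\varepsilon/(2L),4)$, a number $H\in(0,T]$ and an integer $1\le M\le KT$ with*
$$\mathrm{cap}(S)\le768\,L^6MH\rho^2/\varepsilon^2 .\tag{5}$$
*For each $j\le M$ there are also a set $W_j\subseteq S$, a center $c_j\in\Gamma$ and a family $F_j\subseteq\Gamma$ with the following properties.*

1. *Every $\pi\in F_j$ has $d_S(\pi,c_j)\le\rho$, and $F_j$ is a $\rho/2$-packing under $d_{W_j}$.*
2. *With $v_j(\pi)=(\pi-c_j)\mathbf 1_{W_j}$, we have $\sum_j\mathbb E_{\pi\sim\mathrm{Unif}(F_j)}|v_j(\pi)|\le2$ pointwise on $Z$.*
3. *If $H\le\Lambda$, then $|F_j|=2$. If $H>\Lambda$, then $e^H\le|F_j|\le2e^H$, and $\Gamma$ has $d_S$-diameter at most $2\rho H/\Lambda$.*

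*Proof.* **Step 1: discretization.** Consider the pairs $(q_0,\rho_0)$ where $q_0\in[1,4T)$ is a power of two and $\rho_0=2^i\varepsilon<2$ with $i\ge0$. There are at most $L^2$ of them. We claim that every design $n$ has such a pair with
$$H(\Gamma,\{n\le q_0\},\rho_0)\ge H_0:=\frac{q_0\varepsilon^2}{12\rho_0}.\tag{6}$$

By (1) there are $q>0$ and $\rho\in(\varepsilon,2)$ whose entropy $h$ satisfies $\rho h>q\varepsilon^2$. Since $h\ge\log2$ and $\varepsilon<2$, we also have $\rho h\ge\varepsilon^2/3$. Round $\rho$ down to $\rho_0$, and round $\max\{1,\min\{q,2T\}\}$ up to $q_0$. Because $n\le2T$, neither change lowers the entropy. This proves (6).

**Step 2: finding a poorly sampled set.** Fix a pair, and put
$$q'=L^3q_0,\qquad \rho_1=\frac{\rho_0}{4L},\qquad H_1=\frac{H_0}{2L}.$$
Call a set $A$ *simple* if $\Gamma$ has a $\rho_1$-cover under $d_A$ of size at most $e^{H_1}$.

Start with $Z_0=Z$. Given $Z_i$ with $m(Z_i)\le m_i:=K2^{-i}$, let $n_i$ maximize $\int_{Z_i}\log(n+q')$ over designs. First-order optimality gives $\int_{Z_i}n/(n_i+q')\le m_i$ for every design $n$. Hence $Y_i=Z_i\cap\{n_i\le q'\}$ satisfies
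$$\mathrm{cap}(Y_i)\le2q'm_i .$$
If some $Z_{i+1}\subseteq Y_i$ of measure at most $m_i/2$ makes $Y_i\setminus Z_{i+1}$ simple, continue with it.

Suppose this succeeds $L$ times for every pair. Let $\bar n$ be the average of the at most $L^3$ designs produced. For each pair, $\bar n\le q_0$ implies $n_i\le q'$ for all $i$. So $\{\bar n\le q_0\}$ lies in the union of $L$ simple sets and $Z_L$.

Group the policies by their nearest points in the $L$ covers. There are at most $e^{H_0/2}$ groups. On $\{\bar n\le q_0\}$, each group has diameter at most $2L\rho_1+K2^{-L}<\rho_0$. Thus (6) fails for $\bar n$ at every pair, a contradiction.

The process therefore stops at some pair and some $i$. Put $S=Y_i$ and $m_*=m_i$. Then $\mathrm{cap}(S)\le2q'm_*$, and no deletion of measure at most $m_*/2$ makes $S$ simple.

**Step 3: finding a scale.** Put $V=\rho_1H_1=q_0\varepsilon^2/(96L^2)$. Define $G(\rho)=1$ if $V/\rho\le\Lambda$, and $G(\rho)=e^{V/\rho}$ otherwise. Let $I\le2L$ be the least integer with $2^I\rho_1\ge2$.

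For $\rho=2^I\rho_1,\dots,4\rho_1,2\rho_1$ in turn, look for a set $A\subseteq S$ with $m(A)\le m_*/(4L)$ and the following property. Every $d_S$-ball of radius $\rho$ in $\Gamma$ is covered by at most $G(\rho)$ balls of radius $\rho/2$ under $d_{S\setminus A}$. If such a set exists, replace $S$ by $S\setminus A$ and continue.

Initially one ball covers $\Gamma$. If every scale succeeded, the final $\rho_1$-cover would have size at most $\exp(\sum_\rho V/\rho)\le e^{H_1}$. The total deleted measure would be at most $m_*/2$, contradicting Step 2.

Fix the first scale $\rho$ that fails, keep the current $S$, and set $H=V/\rho\le T$. If $H>\Lambda$, all scales at least $V/\Lambda$ succeeded with a single ball. So $\Gamma$ has $d_S$-diameter at most $2V/\Lambda=2\rho H/\Lambda$.

Maximal packings are covers. The failure therefore means that, for every $A\subseteq S$ with $m(A)\le m_*/(4L)$, some $d_S$-ball of radius $\rho$ contains a $\rho/2$-packing under $d_{S\setminus A}$ of size $\lfloor G(\rho)\rfloor+1$.

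**Step 4: tiling.** Let $M=\lfloor m_*/(4L\rho)\rfloor+1\le KT$. For $j=1,\dots,M$, let $A_j$ be the set where
$$\sum_{i<j}\mathbb E_{\pi\sim\mathrm{Unif}(F_i)}|v_i(\pi)|\ge1.$$
By Markov's inequality, $m(A_j)\le(j-1)\rho\le m_*/(4L)$. Apply Step 3 to $A_j$ to obtain $c_j$ and $F_j$, and set $W_j=S\setminus A_j$.

Each summand is at most one, and nothing is added where the sum has reached one. This gives property 2. Finally, $\mathrm{cap}(S)\le2q'm_*\le8L^4q_0M\rho$ and $q_0=96L^2\rho H/\varepsilon^2$, which gives (5). ∎

### B.2 Construction

Under the hypothesis of Theorem 2, choose $\Gamma_0\subseteq\Pi_{f_0}(\eta)$ with $\mathfrak c(\Gamma_0;T,B)>\varepsilon:=C_1L^5\eta$. Apply Lemma 2 to $\Gamma_0$ and set $\delta=10\eta/\rho$. Then
$$\delta\le\frac{20}{C_1L^4},\qquad \frac{\delta^2\,\mathrm{cap}(S)}{M}\le\frac{10^5H}{C_1^2L^4}.\tag{7}$$
The bound (3) for $\Gamma_0$ applies to learners for any subclass of $\Gamma_0$. All reward means constructed below lie in $[1/8,7/8]$.

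**The case $H\le\Lambda$.** Write $F_j=\{\pi_j,\pi_j'\}$ and $u_j=(\pi_j-\pi_j')\mathbf 1_{W_j}$. Property 2 gives $\sum_j|u_j|\le4$. Take $\Gamma=\bigcup_jF_j$ and the instances $f_0\pm\delta u_j$. These change value differences by at most $2\delta\rho=20\eta$.

For any output, the regrets under the two signs sum to at least $\delta\rho/2-2\eta=3\eta$. So for an output generated under $f_0$ and a uniformly random instance, the regret is at least $\eta$ with probability at least $1/2$.

By the chain rule and (3), the average KL divergence from $f_0$ to these instances is at most $40\delta^2\mathrm{cap}(S)/M$. This is at most $1/8$ by (7). By Pinsker's and Jensen's inequalities, the average total variation is at most $1/4$. Theorem 2 follows in this case.

From now on assume $H>\Lambda$.

**The null prior.** Let $N_0=\lceil H/(800L\rho)\rceil$, so that $N_0\le T^2$ and $N_0\rho\le H/(400L)$. Independently for each $j$:

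- draw $\pi_j$ uniformly from $F_j$;
- draw a list $\xi_j$ of $N_0$ independent contexts from $\nu$;
- draw $\pi_j'$ uniformly among the $\pi\in F_j$ for which $v_j(\pi)$ agrees with $v_j(\pi_j)$ at all contexts of $\xi_j$.

Given $\xi_j$, the policies $\pi_j$ and $\pi_j'$ are exchangeable. In particular, $\pi_j'$ is uniform and independent of $\xi_j$. Abbreviate $v_j=v_j(\pi_j)$ and $v_j'=v_j(\pi_j')$, and set
$$g=\sum_j(v_j-v_j'),\qquad f=f_0+\delta\bar g,$$
where $\bar g$ is $g$ clipped to $[-20L,20L]$.

We need three facts about this prior.

*Fact 1: clipping is negligible.* Let $\lambda=\sum_j|v_j|$ and $\lambda'=\sum_j|v_j'|$. At each pair, each is a sum of independent Bernoulli variables with total mean at most $2$. Therefore
$$\mathbb E(\lambda-10L)_+\le\mathbb Ee^{\lambda-10L}\le e^{4-10L},$$
and likewise for $\lambda'$.

Let $\mathcal E$ be the event that $\int(\lambda-10L)_+$ and $\int(\lambda'-10L)_+$ are both at most $\rho/100$. Since $\rho\ge1/(2LT)$, Markov's inequality gives $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, we have $\int|g-\bar g|\le\rho/50$.

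*Fact 2: each $\pi_j$ gains from its own term.* We claim that
$$\mathbb P\big(\langle v_j-v_j',v_j\rangle>\rho/4\big)\ge0.49 .$$
With probability at least $0.99$, $v_j$ is nonzero at no more than $100N_0\rho$ positions of $\xi_j$. Given $\xi_j$, there are at most $(N_0K+1)^{100N_0\rho}\le e^{H/2}$ such patterns. Each contributes at most $1/|F_j|$ to $\mathbb P(\pi_j=\pi_j')$. Hence $\mathbb P(\pi_j=\pi_j')\le0.02$.

When the two policies differ,
$$\langle v_j-v_j',v_j\rangle+\langle v_j'-v_j,v_j'\rangle=d_{W_j}(\pi_j,\pi_j')>\rho/2 .$$
Exchangeability proves the claim.

*Fact 3: other policies are barely affected.* Let $J\subseteq[M]$. Let $u$ be a difference of two policies that is independent of the variables indexed by $J$, with $\int_S|u|\le b$ for some fixed $b\ge\rho$. Then, for an absolute constant $c_3>0$,
$$\mathbb P\Big(\mathcal E\ \text{ and }\ \Big|\sum_{j\in J}\langle v_j-v_j',u\rangle\Big|>\frac{\rho}{100}\Big)\le4\exp\Big(-\frac{c_3\rho H}{L^2b}\Big).$$

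To see this, define the sampling error
$$E=\sum_{j\in J}\Big(\langle v_j,u\rangle-\frac1{N_0}\sum_{x\in\xi_j}\sum_av_j(x,a)u(x,a)\Big),$$
and define $E'$ in the same way from the $v_j'$. The empirical sums coincide, so the quantity to be bounded is $E-E'$.

Condition on $u$ and $(v_j)_{j\in J}$. Then $E$ is a sum of independent centered terms bounded by $4/N_0$. With $\lambda_J=\sum_{j\in J}|v_j|$, its variance is at most $(2/N_0)\int\lambda_J|u|$. This is at most $30Lb/N_0$ whenever $\int(\lambda_J-10L)_+\le\rho/100$, a condition implied by $\mathcal E$. In that case Bernstein's inequality bounds the conditional probability of $|E|>\rho/200$ by $2\exp(-cN_0\rho^2/(Lb))$.

The same argument applies to $E'$, because $v_j'$ is also independent of $\xi_j$. Substituting the value of $N_0$ proves the fact.

**The feasible class and the planted prior.** Let $Q=\lceil\exp(c_3H/(2L^2))\rceil$. For each $j$, draw $Q$ independent uniform *codewords* $\pi_{j,1},\dots,\pi_{j,Q}$ from $F_j$. The feasible class $\Gamma$ is the set of all codewords.

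Draw $(j^*,k^*)$ uniformly from $[M]\times[Q]$. Generate $f$ as under the null prior, except that $\pi_{j^*}=\pi_{j^*,k^*}$.

**Lemma 3.** *With probability at least $0.45$ over the codewords, the planted index and $f$, both of the following hold.*

- *Every codeword with index other than $(j^*,k^*)$ has regret at least $\eta$.*
- *All $\pi,\pi'\in\Gamma$ satisfy $|\langle f-f_0,\pi-\pi'\rangle|\le20\eta$.*

*Proof.* Fix $(j^*,k^*)$. The variables defining $g$ have their null law and are independent of the other codewords. Apply Fact 3 to:

- $u=\pi_{j,k}-c_j$ for each $(j,k)\ne(j^*,k^*)$, with $J=[M]$ and $b=\rho$;
- $u=\pi_{j^*}-c_{j^*}$, with $J=[M]\setminus\{j^*\}$ and $b=\rho$;
- $u=c_{j^*}-c_j$ for each $j$, with $J=[M]$ and $b=2\rho H/\Lambda$.

The failure probabilities sum to at most
$$4MQe^{-c_3H/L^2}+4Me^{-c_3\Lambda/(2L^2)}\le0.02,$$
because $H>\Lambda=C_0L^3$ and $M\le KT$.

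With probability at least $0.45$, these bounds hold together with $\mathcal E$ and the event of Fact 2 for $j^*$. For every other index,
$$\langle\bar g,\pi_{j^*}-\pi_{j,k}\rangle\ge\frac\rho4-\frac{3\rho}{100}-\frac\rho{50}=\frac\rho5 .$$
Values under $f_0$ differ by at most $\eta$, so the regret is at least $\delta\rho/5-\eta=\eta$.

The same bounds, with $0\le\langle v_{j^*}-v'_{j^*},v_{j^*}\rangle\le\rho$, give $|\langle\bar g,\pi-\pi'\rangle|\le2\rho$ on $\Gamma$. This is the second claim. ∎

### B.3 Lower Bound Argument

Assign to each possible class $\Gamma$ a learner with budget $B$. The learner may depend on $\Gamma$ in any way. Identify its output with the first index of that codeword.

**Lemma 4.** *Under the planted prior, the output index equals $(j^*,k^*)$ with probability at most $0.1$.*

*Proof.* Fix the codewords for now. Let $\mathbb P_0$ be the law obtained by running the learner on a fresh draw from the null prior. Given that $(j,k)$ is planted, the transcript has law $\mathbb P_0(\cdot\mid\pi_j=\pi_{j,k})$.

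For $\pi\in F_j$, let $\ell_{j,t}(\pi)$ be the likelihood ratio of the first $t$ rounds under $\mathbb P_0(\cdot\mid\pi_j=\pi)$ against $\mathbb P_0$. The learner's action probabilities cancel in this ratio. So it is a function of the observed contexts, arms and rewards, and this function does not depend on the learner or the codewords.

Say that $(j,\pi)$ *crosses* if $\ell_{j,t}(\pi)\ge\sqrt Q$ for some $t\le T$. One round multiplies the ratio by at most $7$. A change of measure at the first crossing gives
$$\sqrt Q\ \mathbb P_0\big((j,\pi)\text{ crosses}\big)\ \le\ \mathbb P_0\big((j,\pi)\text{ crosses}\mid\pi_j=\pi\big)\ \le\ 7\sqrt Q\ \mathbb P_0\big((j,\pi)\text{ crosses}\big).\tag{$*$}$$

Let $X$ count the indices $(j,k)$ for which $(j,\pi_{j,k})$ crosses. Split the success event according to whether the planted codeword crosses. If it does not, its final likelihood ratio is below $\sqrt Q$, and the learner outputs only one index. Hence
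$$\mathbb P(\text{success}\mid\text{codewords})\le\frac{1+7\,\mathbb E_0X}{M\sqrt Q}.$$

**Comparing the codewords with the full families.** Let $\theta_j$ be the fraction of $\pi\in F_j$ for which $(j,\pi)$ crosses. Fix a context sequence and one of the $(2K)^T$ sequences of arms and rewards. Over the draw of the codewords, $X$ is a sum of independent Bernoulli variables with mean $Q\sum_j\theta_j$. Therefore
$$\mathbb E\exp\Big(X-2Q\sum_j\theta_j\Big)\le1 .$$
By Jensen's inequality, the expected maximum of $X-2Q\sum_j\theta_j$ over all arm and reward sequences is at most $T\log(2K)$. The contexts are independent of the codewords. So, averaging over codewords and null transcripts,
$$\mathbb EX\le2Q\,\mathbb E\sum_j\theta_j+T\log(2K).$$

**Bounding the information.** Fix the codewords again. Let $I_j$ be the mutual information between $\pi_j$ and the transcript under $\mathbb P_0$. Stop $\ell_{j,t}(\pi_j)$ at its first crossing, or at $T$ if there is none.

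By data processing, the expected logarithm of the stopped ratio is at most $I_j$. The expected negative part of that logarithm is at most one, since the reciprocal ratio has mean at most one. Together with the left inequality in $(*)$, this gives
$$\sqrt Q\ \mathbb E_0\theta_j\le\mathbb P_0\big((j,\pi_j)\text{ crosses}\big)\le\frac{2(I_j+1)}{\log Q}.$$

The $\pi_j$ are independent and affect the transcript only through $f$. Moreover $f=f_0$ outside $S$, and $|f-f_0|\le20L\delta$. By the chain rule and (3),
$$\sum_jI_j\le I(f;\text{transcript})\le\mathbb E\,\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_{f_0})\le\tfrac{16}{3}(20L\delta)^2\,\mathrm{cap}(S).$$
By (7) and the definition of $Q$, this is at most $M\log Q/1000$ when $C_1$ is large.

Combining these bounds,
$$\mathbb P(\text{success})\le\frac{1+7T\log(2K)}{\sqrt Q}+28\Big(\frac1{1000}+\frac1{\log Q}\Big).$$
This is at most $0.1$, because $\log Q\ge c_3C_0L/2$ and $C_0$ is large. ∎

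*Proof of Theorem 2.* The case $H\le\Lambda$ was settled above. In the other case, suppose every subclass of $\Gamma_0$ had a learner violating the conclusion, and use these learners in Lemma 4.

With probability at least $0.35$, the event of Lemma 3 holds and the output index is wrong. The instance then satisfies the closeness condition and the regret is at least $\eta$. Conditioning on $\Gamma$ and $f$, our supposition bounds this probability by $1/4$, a contradiction. ∎

## C Additional Details

### C.1 Proof of Theorem 3

**Lower bound.** Take a system with class $\Gamma$. Let $\nu$ be uniform on its contexts, and put $S=\bigcup_jU_j$ and $\kappa=B+Ts/N$. Every design has $\int_Sn\le\kappa$. So at least half the pairs of $S$ have $n\le q:=2\kappa N/(Md)$, and some $U_j$ contains at least $d/2$ such pairs.

The Gilbert–Varshamov bound states that $\{0,1\}^{d'}$ contains at least $e^{d'/8}$ points at pairwise Hamming distance greater than $d'/4$. Hence $H(\Gamma,\{n\le q\},d/(8N))\ge d/16$, and
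$$\mathfrak c(\Gamma;T,B)\ge\frac{d}{16N}\min\Big\{1,\sqrt{Md/\kappa}\Big\}.\tag{8}$$

**Upper bound.** Suppose $\mathfrak c(\Gamma;T,B)>\varepsilon\ge1/T$ for some $\nu$ and $\Gamma$, and apply Lemma 2. Put $\sigma=\max_{\pi\in\Gamma}\int_S\pi$ and $a=\nu(\mathcal X_S)$. Property 1 gives $\sigma>\rho/4$. It suffices to show $D(T,B)\ge c\varepsilon/L^{9/2}$.

*Case $H\le\Lambda$.* Let $k\ge2$ be the largest number of arms that $\Gamma$ uses at one context. The functions $u_j$ of Appendix B.2 vanish on unused pairs, so $M\rho/2\le\int\sum_j|u_j|\le4k$. With $\mathrm{cap}(S)\ge T\rho/4$, inequality (5) gives $\varepsilon^2\le CL^9k/T$. The $k$ singletons at that context form a $(1,k,1,1)$-system. So $D\ge\min\{1,\sqrt{k/(2T)}\}$, which suffices.

*Case $H>\Lambda$.* Draw $n_0=\lceil CH/\rho\rceil$ contexts from $\nu$. With positive probability, all of the following hold:

- Distinct members of each $F_j$ differ on a sampled pair in $W_j$.
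- Every member of $\bigcup_jF_j$ selects at most $s=3n_0\sigma$ sampled pairs in $S$.
- The number $N$ of distinct sampled contexts in $\mathcal X_S$ is at most $3n_0a$.

Indeed, the first two fail with probability at most $e^{-n_0\rho/4}$ for any given pair or member, which permits a union bound. The third fails with probability at most $1/3$.

Let $d=\lfloor cH/L\rfloor\ge1$ with $c$ small. We choose $M$ disjoint shattered sets of sampled pairs, each of size $d$, one at a time. Let $A$ be the union of those chosen so far, so $|A|<Md$.

By property 2, there is a $j$ for which $v_j(\pi)$ has on average at most $2d$ nonzero entries in $A$. At least half of $F_j$ has at most $4d$ such entries, and these policies form at most $(n_0K+1)^{4d}$ patterns on $A\cap W_j$. Since $\log(n_0K+1)\le CL$, the number of patterns on the sampled part of $W_j\setminus A$ is at least
$$\tfrac12e^H(n_0K+1)^{-4d}>(n_0K+1)^d .$$
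By the Sauer–Shelah lemma, $F_j$ shatters $d$ of these pairs, so the selection continues.

We obtain an $(N,M,d,s)$-system with class $\bigcup_jF_j$. Because $a^2B\le\min\{B,Ta\}$, we have $N^2B+NTs\le9n_0^2\,\mathrm{cap}(S)$. By (5),
$$D\ge\frac{d}{3n_0}\min\left\{1,\sqrt{\frac{Md}{\mathrm{cap}(S)}}\right\}\ge\frac{c\rho}{L}\min\left\{1,\sqrt{\frac{MH}{L\,\mathrm{cap}(S)}}\right\}\ge\frac{c\,\varepsilon}{L^{9/2}}.\qquad∎$$

### C.2 Proof of Theorem 4

**(a)** Let $g_j(x)=\max\{f(x,2j-1),f(x,2j)\}$. The best value in the $j$th part of $\Pi$ is $G_j=\mathbb E_\nu g_j$. Let $r$ be the largest integer with $CkL^22^r\le T$, for a large constant $C$. If $r<0$, the claim is trivial.

A *job* of level $l\in\{0,\dots,r\}$ for part $j$ picks a uniform context $x$ and requests $2^l$ pulls of each of the two arms there. Let $Y_l$ be the larger of the two sample means. Define $Y_{l-1}$ likewise from the first half of each arm's pulls, with $Y_{-1}=0$. The job returns $Y_l-Y_{l-1}$.

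Since $\mathbb E(Y_l-g_j(x))^2\le2^{-l-1}$, the returned value has second moment at most $3\cdot2^{-l}$. Average $2^{r-l}$ independent jobs at each level and add the averages. The expectations telescope to $\mathbb EY_r$, so this estimates $G_j$ with mean squared error at most $4(r+1)2^{-r}$. With probability at least $1-1/T$, the median of $O(L)$ independent copies has error $O(\sqrt{L2^{-r}})$ for all $j$.

Choose all jobs in advance, and serve their requests as the contexts arrive. The expected demand at a context is $O(L^22^r)$, and one job requests at most $2^{r+1}$ pulls. By Chernoff bounds, with probability $1-O(1/T)$ every demand is $O(L^22^r)$, and every context arrives at least $T/(4k)$ times in each half of the experiment. All jobs then finish in the first half.

In the second half, take the part with the largest estimate and alternate its two arms at each context. Output the empirically better arm at each context. This policy lies in $\Pi$, and its expected regret is
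$$O\big(\sqrt{L2^{-r}}+\sqrt{k/T}+1/T\big)=O\big(L^{3/2}\sqrt{K/T}\big).$$

**(b)** The sets $U_j=\mathcal X\times\{2j\}$ form a $(k,k,k,k)$-system. By (8), $\bar{\mathfrak c}(\Pi;T,T)\ge cK/\sqrt T$ for the uniform $\nu$. Apply Corollary 1(a).

**(c)** The expected pull counts do not depend on $f$, so some part $j$ receives at most $T/k$ pulls in expectation. Give its two arms Bernoulli means $1/2\pm\delta$, with an independent uniform sign at each context, where $\delta=ck/\sqrt T$. Give every other arm mean $1/2$.

Averaged over contexts, the KL divergence for flipping one sign is $O(\delta^2T/k^2)$. This is at most $1/2$ when $c$ is small. By Pinsker's inequality, the output misses the best arm on at least a quarter of the contexts in expectation. It loses at least $\delta$ at each such context, so its expected regret is at least $\delta/4$. ∎
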